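\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\Lbb}{L_{\mathrm{bb}}}
\newcommand{\glip}{\gamma_{\mathrm{Lip}}}
\newcommand{\rcirc}{\rho_{\mathrm{circ}}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\tr}{tr}

\newtheorem{mytheo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{\LARGE\bf Worst-Case Optimality of LipSDP for Single-Output Networks and of the Discrete-Time Circle Criterion Under the Unique Games Conjecture}
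\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether any tractable method has a better worst-case guarantee than LipSDP, the semidefinite program that bounds the Lipschitz constant of a neural network with one quadratic constraint per neuron. We measure conservatism against the bias-blind bound, i.e., the largest Jacobian norm over all activation patterns. The answer is no for single-output ReLU and leaky ReLU networks of every fixed depth, assuming the Unique Games Conjecture and $\mathrm{P}\ne\mathrm{NP}$. No polynomial-time method improves on the worst-case ratio of LipSDP by any constant factor, even if it uses the biases. This follows from a general reduction, which turns any one such network on which LipSDP is conservative into a hardness result with the same gap, up to an arbitrarily small loss. Under the same assumptions, the discrete-time circle criterion with diagonal multipliers is worst-case optimal for systems with multiple time-varying sector gains. This holds for both the decay rate and the size of the sector.
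\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies how much of the conservatism in Lipschitz bounds for neural networks (NNs) can be removed in polynomial time. The reference method is LipSDP~\cite{fazlyab,pauli}. It describes each activation by one incremental quadratic constraint (QC) and combines these constraints with a diagonal multiplier in a semidefinite program (SDP). Its counterpart for feedback systems is the multivariable circle criterion~\cite{megretski97}, which also underlies recurrent models with certified contraction~\cite{ren}.

Much effort has gone into richer multipliers. Noori et al.~\cite{noori} characterize all QCs for the repeated ReLU. Biert\"umpfel, Hu, and Seiler~\cite{twocopy} apply biased QCs to two copies of the NN, which keeps the biases in the analysis and enlarges the class of constraints. These complete classes are described by exponentially many conditions. In the pendulum example of~\cite{twocopy}, the complete class improves on LipSDP, while three classes of polynomial size do not. It is natural to ask whether a better tractable class remains to be found.

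A suitable yardstick is the \emph{bias-blind} bound $\Lbb$ of~\cite{twocopy}, called the formal global Lipschitz constant in~\cite{wang}. It is the best bound that holds for all biases. Hence the ratio of the LipSDP bound to $\Lbb$ is the part of the conservatism that cannot be attributed to neglected biases. We ask whether any polynomial-time method has a smaller worst-case ratio.

Computing Lipschitz constants is known to be hard~\cite{scaman,jordan}, even for convex networks~\cite{convexhard}. Approximating joint spectral radii and real structured singular values is also hard~\cite{blondel,fu}. These results do not identify an optimal relaxation. To our knowledge, LipSDP has been matched exactly with a hardness threshold only for one hidden layer. In that case Wang, Prakriya, and Jha~\cite{wang} obtain the ratio $\sqrt{\pi/2}$ for a single output, and note that it agrees with the hardness result of~\cite{brs}.

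The closest results in spirit come from complexity theory. Raghavendra~\cite{raghavendra} converts SDP gaps for constraint satisfaction problems into hardness results under the Unique Games Conjecture (UGC)~\cite{khot}. Raghavendra and Steurer~\cite{rs} do so for bilinear forms on the cube. We adopt this strategy, but neither theorem covers deep NNs. The first uses an SDP with joint local distributions, which LipSDP lacks, and its hard instances need not factor into layers. The second is limited to degree two, whereas a Jacobian is a polynomial in the slopes whose degree is the depth.

We address this by tensoring all signals of the NN with a space built from a unique game. Each neuron is replaced by a bank of neurons acting in its own orthonormal basis, which is read off from the dual of LipSDP. If the game is almost satisfiable, the new NN nearly attains the LipSDP bound of the original one. If the game has small value, all the bases can be exchanged for a common one, and the new NN is then an average of copies of the original. The use of noise and influences follows~\cite{kkmo}, and the exchange rests on a variant of the invariance principle of~\cite{moo}.

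There are three contributions. First, we give a gap-preserving reduction for single-output feedforward NNs that keeps the depth and introduces no skip connections (Proposition~\ref{prop:reduction}). Second, assuming the UGC and $\mathrm{P}\ne\mathrm{NP}$, we show that no polynomial-time bound for these NNs has a better worst-case ratio than LipSDP, at any fixed depth (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Third, under the same assumptions, we prove the analogous statement for the discrete-time circle criterion (Theorem~\ref{thm:circle} and Corollary~\ref{cor:circle}). For NNs with several outputs we obtain only a weaker statement (Section~\ref{sec:multi}).

\paragraph*{Notation}
We write $[r]=\{1,\ldots,r\}$ and let $e_i$ be the $i$th standard basis vector. The symbol $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\norm{\cdot}_F$ is the Frobenius norm. The Kronecker product is $\otimes$, and $\E$ denotes expectation. A \emph{sector} is an interval $\cS=[\alpha,\beta]$ with $\alpha<\beta$. Its midpoint is $a$ and its half-width is $h$. For a second sector $\cS'$ we write $a'$ and $h'$.

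\section{Problem Formulation}\label{sec:problem}

An NN $\cN$ of depth $L$ maps $x^0=u$ to $y=x^L$ by
\begin{subequations}\label{eq:nn}
\begin{align}
v^l&=C_lx^{l-1}+b^l, \label{eq:nnv}\\
w^l&=\Phi(v^l),\\
x^l&=A_lx^{l-1}+B_lw^l, \qquad l=1,\ldots,L. \label{eq:nnx}
\end{align}
\end{subequations}
Here $\Phi$ applies $\phi(v)=\max(v,\alpha v)$ to each entry, for a fixed $\alpha\in[-1,1)$. This covers ReLU, leaky ReLU, and the absolute value. If all $A_l$ vanish, then $\cN$ is a multi-layer perceptron (MLP) with $L$ hidden layers. Arbitrary skip connections are obtained by letting $x^l$ collect $u,w^1,\ldots,w^l$ for $l<L$. The Euclidean Lipschitz constant of $u\mapsto y$ is denoted by $L^\star(\cN)$.

Number the neurons $j=1,\ldots,m$. If neuron $j$ is the $i$th one in layer $l$, define the rank-one matrix $N_j:=B_le_ie_i^\top C_l$. For square matrices $\Delta=(\Delta_1,\ldots,\Delta_m)$ of a common size, set
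\begin{equation}\label{eq:J}
\begin{split}
J_l(\Delta)&:=A_l\otimes I+\sum_{j\text{ in layer }l}N_j\otimes\Delta_j,\\
J(\Delta)&:=J_L(\Delta)\cdots J_1(\Delta).
\end{split}
\end{equation}
For scalars $d=(d_1,\ldots,d_m)$, the matrix $J(d)$ is the Jacobian of $\cN$ when neuron $j$ has slope $d_j$.

\begin{defn}
The bias-blind bound for a sector $\cS$ is
\[
\Lbb(\cN,\cS):=\max_{d\in\cS^m}\norm{J(d)}.
\]
We omit $\cS$ when it is the slope range $[\alpha,1]$ of $\phi$.
\end{defn}

The norm is convex in each $d_j$, so the maximum is attained with all slopes at endpoints of $\cS$. Any two input/output pairs satisfy $\bar y-\hat y=J(d)(\bar u-\hat u)$ for some $d\in[\alpha,1]^m$. Hence $L^\star\le\Lbb$ for all biases.

\begin{defn}\label{def:guarantee}
A method has \emph{guarantee} $\kappa$ on a class of NNs if, for every $\cN$ in the class with rational weights and biases, it returns a number $\gamma$ with
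\[
L^\star(\cN)\le\gamma\le\kappa\,\Lbb(\cN).
\]
\end{defn}

The method may use the biases and may return values below $\Lbb$. Our goal is to determine which guarantees are possible in polynomial time.

\section{Background}\label{sec:back}

This section recalls LipSDP, its dual, and the UGC.

\subsection{Incremental QCs and LipSDP}

Two scalars satisfy $w=dv$ for some $d\in\cS$ exactly when
\begin{equation}\label{eq:q}
q(v,w):=h^2v^2-(w-av)^2\ge0.
\end{equation}
Set the biases to zero and regard $v$ and $y$ as linear functions of $(u,w)$ through \eqref{eq:nnv} and \eqref{eq:nnx}. The LipSDP bound $\glip(\cN)$ is the infimum of all $\gamma\ge0$ for which there are multipliers $\lambda_j\ge0$ with
\begin{equation}\label{eq:lipsdp}
\norm{y}^2-\gamma^2\norm{u}^2+\sum_{j=1}^m\lambda_jq(v_j,w_j)\le0\quad\forall (u,w).
\end{equation}
The dual problem replaces scalar signals by vectors.

\begin{defn}
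A \emph{vector trajectory} for $\cS$ consists of matrices $U,V^l,W^l,X^l,Y$ with a common number $r$ of columns. They satisfy \eqref{eq:nnv} and \eqref{eq:nnx} with zero biases, where $X^0=U$ and $Y=X^L$. In addition, the rows $V_j,W_j$ belonging to each neuron $j$ satisfy
\begin{equation}\label{eq:ball}
W_j=aV_j+h\norm{V_j}R_j\quad\text{with }\norm{R_j}\le1.
\end{equation}
\end{defn}

Condition \eqref{eq:ball} says that the sum of $q$ over the $r$ columns is nonnegative. The next lemma is standard SDP duality.

\begin{lem}\label{lem:dual}
The bound $\glip(\cN)$ is the supremum of $\norm{Y}_F$ over all vector trajectories with $\norm{U}_F\le1$.
\end{lem}
\begin{proof}
Summing \eqref{eq:lipsdp} over the columns gives $\norm{Y}_F\le\glip$. Conversely, let $0\le c<\glip$. Let $Q_0$ and $Q_j$ be the symmetric matrices of the forms $\norm{y}^2-c^2\norm{u}^2$ and $q(v_j,w_j)$. No convex combination of $Q_0,\ldots,Q_m$ is negative definite. Otherwise we could make the weight of $Q_0$ positive and obtain \eqref{eq:lipsdp} with $\gamma=c$.

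The minimax theorem now gives $Z\succeq0$ with $\tr Z=1$ and $\tr(Q_jZ)\ge0$ for $j=0,\ldots,m$. Factoring $Z$ as the Gram matrix of the rows of $(U,W)$ yields a vector trajectory with $\norm{Y}_F\ge c\norm{U}_F$. If $U=0$, then \eqref{eq:ball} forces $W=0$ layer by layer, which contradicts $\tr Z=1$. Hence $U$ can be normalized.
\end{proof}

Fix one of two classes: all single-output NNs of depth $L$, or all single-output MLPs of depth $L$. The width and the number of inputs are unrestricted. Let $\kappa_L$ be the least constant such that
\begin{equation}\label{eq:kappa}
\glip(\cN)\le\kappa_L\,\Lbb(\cN)
\end{equation}
throughout the class. Thus LipSDP has guarantee $\kappa_L$. Our proofs do not need the value of this constant. Appendix~B checks that it is finite.

\subsection{Unique Games}

A \emph{unique game} with $n$ labels consists of a finite set of nodes $\cV$ and a rational probability distribution on triples $(\nu,\nu',\pi)$. Here $\nu\ne\nu'$ are nodes and $\pi$ is a permutation of $[n]$. A labeling $\sigma:\cV\to[n]$ satisfies the triple if $\pi(\sigma(\nu'))=\sigma(\nu)$. The \emph{value} of the game is the largest probability with which a labeling satisfies a random triple.

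We assume that the distribution is invariant under $(\nu,\nu',\pi)\mapsto(\nu',\nu,\pi^{-1})$, that $\nu$ is uniform, and that $|\cV|$ is a perfect square.\footnote{The usual formulation uses a bipartite graph. Replace each node by as many copies as its degree. Then draw a random edge, a random orientation, and random copies of its ends. This makes $\nu$ uniform and preserves the value. Finally, take $|\cV|$ disjoint copies of the game.} The UGC~\cite{khot} is the following statement.

\smallskip
\emph{For every $\delta>0$ there is an $n$ such that it is NP-hard to distinguish games with $n$ labels and value at least $1-\delta$ from those with value at most $\delta$.}

\section{Main Results}\label{sec:main}

\subsection{Motivation}

Diagonal multipliers are known to be exact when scalar uncertainties are replaced by operators~\cite{treil,shamma}. The next lemma is a finite-dimensional form of this fact. Call an orthogonal matrix \emph{admissible} if it is rational and has no zero in its first row.

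\begin{lem}\label{lem:matrix}
Suppose a single-output NN has a vector trajectory for $\cS$ with $Ye_1>c$. Let $u_0$ be the vector that stacks the rows of $U$. Then there are admissible $r\times r$ matrices $O_j$ and diagonal matrices $D_j$ with diagonal entries in $\cS$ such that
\begin{equation}\label{eq:witness}
e_1^\top J(\Delta)u_0>c,\qquad \Delta_j:=O_jD_jO_j^\top.
\end{equation}
\end{lem}
\begin{proof}
If $V_j=0$ or $R_j=0$, take $\Delta_j=aI$. Otherwise take $\Delta_j=aI+h\norm{R_j}S_j$, where $S_j$ is a symmetric orthogonal matrix that maps the direction of $V_j$ to that of $R_j$. Then $\Delta_j$ is symmetric, its spectrum lies in $\cS$, and $\Delta_jV_j^\top=W_j^\top$. Hence $J(\Delta)u_0=Y^\top$.

Diagonalize each $\Delta_j$. Rational matrices are dense in the orthogonal group, and those without a zero in the first row form an open dense subset of that group. We may therefore make every $O_j$ admissible while keeping the strict inequality.
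\end{proof}

If the bases $O_j$ were all equal, then $J(\Delta)$ would split into $r$ ordinary Jacobians and its norm would be at most $\Lbb$. Thus the gap of LipSDP comes from the use of different bases by different neurons. We construct an NN that benefits from this difference when a given game is almost satisfiable, and cannot benefit when the game has small value.

\subsection{The Lifted System}

Fix the data in \eqref{eq:witness}, a rational $\theta\in(0,1)$, and a game with $n$ labels. Let $\cH:=(\R^r)^{\otimes n}$. The signal space is $\cE:=\cH^{\cV}$, with inner product $\ip{F}{G}:=\E_\nu\ip{F_\nu}{G_\nu}$. Define
\[
\cB:=\{F\in\cE:\norm{F_\nu}\le1\text{ for all }\nu\}.
\]
Let $\one\in\cB$ be the unit vector whose blocks all equal $e_1^{\otimes n}$.

A permutation $\pi$ acts on $\cH$ by moving tensor slot $k$ to slot $\pi(k)$. Define
\begin{align*}
T&:=\operatorname{diag}(1,\theta,\ldots,\theta)^{\otimes n},\\
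(\Pi F)_\nu&:=\E[\,\pi F_{\nu'}\mid\nu\,],\qquad K:=T\Pi,
\end{align*}
where $T$ acts on each block. The operators $T$ and $\Pi$ are commuting symmetric contractions that map $\cB$ into itself. Hence $K$ is also a symmetric contraction that preserves $\cB$.

Let $\hat O_l$ be block diagonal, with one block $I_{|\cV|}\otimes O_j^{\otimes n}$ for each neuron $j$ in layer $l$. The \emph{lifted} NN $\hat\cN$ has weights
\begin{equation}\label{eq:lift}
\begin{gathered}
\hat A_l=A_l\otimes K^2,\qquad \hat B_l=(B_l\otimes K)\hat O_l,\\
\hat C_l=\hat O_l^\top(C_l\otimes K).
\end{gathered}
\end{equation}
Its scalar output is $\ip{\one}{\hat x^L}$. We absorb this functional into $\hat A_L$ and $\hat B_L$, and we use orthonormal coordinates on $\cE$. The lifted NN has depth $L$ and $m|\cV|r^n$ neurons. Its weights are rational if those of $\cN$ are, because $|\cV|$ is a square.

For an admissible $O$, let $\cM(O,\cS)$ be the compact convex set of operators on $\cE$ that act at each node $\nu$ as
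\[
O^{\otimes n}D_\nu(O^{\otimes n})^\top,
\]
where $D_\nu$ is diagonal with diagonal entries in $\cS$. Choosing slopes in $\cS$ for $\hat\cN$ amounts to choosing $M_j\in\cM(O_j,\cS)$ for each $j$. The corresponding Jacobian is $u\mapsto\ip{\one}{\hat J(M)u}$, where
\begin{equation}\label{eq:Jhat}
\begin{split}
\hat J_l(M)&:=(I\otimes K)J_l(M)(I\otimes K),\\
\hat J(M)&:=\hat J_L(M)\cdots\hat J_1(M).
\end{split}
\end{equation}

We will use two sectors $\cS$ and $\cS'$. Fix $\Gamma\ge1$ such that $\norm{J_l(\Delta)}\le\Gamma$ for all $l$ and all symmetric $\Delta_j$, of any size, with spectra in $\cS\cup\cS'$. By \eqref{eq:J}, this constant can be chosen to depend only on $\cN$ and the sectors. The next lemma treats games of large value.

\begin{lem}\label{lem:complete}
If $\norm{u_0}\le1$ and the game has value at least $1-\delta$, then
\[
\Lbb(\hat\cN,\cS)\ge e_1^\top J(\Delta)u_0-2L\Gamma^L\big(1-\theta+2\sqrt\delta\big).
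\]
If $\cN$ has one input and $u_0=e_1$, this still holds when the input of $\hat\cN$ is restricted to multiples of $\one$.
\end{lem}
\begin{proof}
Let $\sigma$ be an optimal labeling. Define the isometry $\iota:\R^r\to\cE$ by
\[
(\iota z)_\nu:=e_1\otimes\cdots\otimes z\otimes\cdots\otimes e_1,
\]
with $z$ in slot $\sigma(\nu)$. Note that $\iota e_1=\one$. Let $M_j$ act at node $\nu$ as $\Delta_j$ in slot $\sigma(\nu)$ and as the identity in the other slots. Then $M_j\in\cM(O_j,\cS)$ and $M_j\iota=\iota\Delta_j$.

On a satisfied triple, $\pi(\iota z)_{\nu'}=(\iota z)_\nu$. Jensen's inequality therefore gives $\norm{\Pi\iota-\iota}\le2\sqrt\delta$. Also $\norm{T\iota-\iota}\le1-\theta$. Thus $\norm{K\iota-\iota}\le\eta:=1-\theta+2\sqrt\delta$, and
\[
\norm{\hat J_l(M)(I\otimes\iota)-(I\otimes\iota)J_l(\Delta)}\le2\Gamma\eta.
\]
Telescoping over the layers gives $\norm{\hat J(M)(I\otimes\iota)-\iota J(\Delta)}\le2L\Gamma^L\eta$. Apply this to $u_0$ and take the inner product with $\one$. The input used is $(I\otimes\iota)u_0$, which equals $\one$ when $u_0=e_1$.
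\end{proof}

\subsection{Exchange of Bases}

We now turn to games of small value. An admissible $O$ defines a probability distribution and $r$ functions on $[r]$ by
\[
\mu(\omega):=O_{1\omega}^2,\qquad\chi_i(\omega):=O_{i\omega}/O_{1\omega}.
\]
The $\chi_i$ are orthonormal in $L^2(\mu)$, and $\chi_1=1$. A tensor $F\in\cH$ with entries $F(i)$, $i\in[r]^n$, corresponds to the function
\begin{equation}\label{eq:model}
F^O(\omega):=\sum_{i\in[r]^n}F(i)\prod_{k=1}^n\chi_{i_k}(\omega_k),\quad\omega\in[r]^n.
\end{equation}
This identifies $\cE$ isometrically with the space of \emph{all} functions on $\cV\times[r]^n$, where $\nu$ is uniform and $\omega$ has law $\mu^n$. The identification has two properties.

\begin{enumerate}
\item[(P1)] The elements of $\cM(O,\cS')$ are the operators of multiplication by functions with values in $\cS'$.
\item[(P2)] $K$ is the transition operator of a Markov chain that preserves the above measure.
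\end{enumerate}

Property (P1) holds because $F^O(\omega)$ is a rescaled coordinate of $F$ in the basis $O^{\otimes n}$. For (P2), the operator $\Pi$ moves to a random neighbor and permutes the entries of $\omega$. The operator $T$ resamples each entry independently with probability $1-\theta$. Note that $K$ has this interpretation for every admissible $O$.

The \emph{degree} of an index $i\in[r]^n$ is the number of $k$ with $i_k\ne1$. The \emph{influence} of slot $k$ on $F\in\cH$ is
\[
\Inf_k(F):=\sum_{i:\,i_k\ne1}F(i)^2.
\]
Neither notion depends on $O$. The next lemma is the usual decoding argument~\cite{kkmo}.

\begin{lem}\label{lem:decode}
If the game has value at most $\delta$ and $F\in\cB$, then
\[
\E_\nu\max_k\Inf_k\big((KF)_\nu\big)\le\frac{4\delta}{1-\theta^2}.
\]
\end{lem}
\begin{proof}
We have $\sum_k\Inf_k(TF_\nu)\le\max_{D\in\mathbb{N}} D\theta^{2D}\le1/(1-\theta^2)$. Hence there is a random label $\sigma_2(\nu)$ that equals each $k$ with probability at least $(1-\theta^2)\Inf_k(TF_\nu)$. Let $\sigma_1(\nu)$ maximize $\Inf_k((KF)_\nu)$. By convexity,
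\[
\Inf_k\big((KF)_\nu\big)\le\E\big[\Inf_{\pi^{-1}(k)}(TF_{\nu'})\mid\nu\big].
\]
Label each node independently by $\sigma_1$ or $\sigma_2$, each with probability $1/2$. A triple uses $\sigma_1$ at $\nu$ and $\sigma_2$ at $\nu'$ with probability $1/4$. A random triple is therefore satisfied with probability at least $\frac14(1-\theta^2)\E_\nu\max_k\Inf_k((KF)_\nu)$. This cannot exceed $\delta$.
\end{proof}

For tuples $F,G\in\cH^N$ define
\[
\Psi_O(F,G):=\E_{\omega\sim\mu^n}\Big|\sum_{t=1}^NF_t^O(\omega)\,G_t^O(\omega)\Big|.
\]
Squared norms and influences of tuples are summed over $t$. The Cauchy--Schwarz inequality gives $\Psi_O(F,G)\le\norm F\norm G$. The next lemma says that $\Psi_O$ hardly depends on $O$ when all influences are small. It is important that its constant is independent of $N$.

\begin{lem}\label{lem:invariance}
Given $\theta$, admissible $O$ and $O'$, and $\varepsilon>0$, there is a $\tau>0$, independent of $n$ and $N$, with the following property. If $F,G\in\cH^N$ have norm at most one and $\Inf_k(TF)+\Inf_k(TG)\le\tau$ for all $k$, then
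\[
|\Psi_O(TF,TG)-\Psi_{O'}(TF,TG)|\le\varepsilon.
\]
\end{lem}
\begin{proof}
See Appendix~A.
\end{proof}

Changing the basis of one neuron changes the signals at the others. We therefore need a replacement that works for all signals at once. A minimax argument provides it.

\begin{lem}\label{lem:exchange}
Given $\theta$, $\cS'$, admissible $O$ and $O'$, and $\varepsilon>0$, there is a $\delta>0$, independent of $n$, with the following property. If the game has value at most $\delta$, then for each $M\in\cM(O,\cS')$ there is an $M'\in\cM(O',\cS')$ such that
\begin{equation}\label{eq:exchange}
|\ip{p}{K(M-M')Kx}|\le\varepsilon\quad\forall p\in\cB,\ \norm{x}\le1.
\end{equation}
\end{lem}
\begin{proof}
We first treat $x\in\cB$. Let $\mathcal L$ be the set of functionals
\[
\ell(M)=\sum_{t=1}^N\lambda_t\ip{Kp_t}{MKx_t},
\]
where $N$ is arbitrary, $p_t,x_t\in\cB$, $\lambda_t\ge0$, and $\sum_t\lambda_t=1$. This set is symmetric. It is the convex hull of a compact set in finite dimensions, and so is compact.

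Fix $\ell\in\mathcal L$. At each node define the tuples
\[
F_\nu:=\big(\sqrt{\lambda_t}\,(\Pi p_t)_\nu\big)_t,\qquad
G_\nu:=\big(\sqrt{\lambda_t}\,(\Pi x_t)_\nu\big)_t.
\]
Both have norm at most one. By (P1), we can maximize over the slopes pointwise. This gives
\begin{equation}\label{eq:support}
\max_{\cM(O,\cS')}\ell=a'\ell(I)+h'\,\E_\nu\Psi_O(TF_\nu,TG_\nu),
\end{equation}
and the same formula holds for $O'$. Applying Lemma~\ref{lem:decode} to each $p_t$ and $x_t$ yields
\[
\E_\nu\max_k\big(\Inf_k(TF_\nu)+\Inf_k(TG_\nu)\big)\le\frac{8\delta}{1-\theta^2}.
\]
Take $\tau$ from Lemma~\ref{lem:invariance} for an accuracy $\varepsilon_1$. By Markov's inequality, that lemma applies at all but a fraction $8\delta/((1-\theta^2)\tau)$ of the nodes. At the remaining nodes both values of $\Psi$ lie in $[0,1]$. Hence the maxima \eqref{eq:support} for $O$ and $O'$ differ by at most
\[
\varepsilon_2:=h'\Big(\varepsilon_1+\frac{8\delta}{(1-\theta^2)\tau}\Big).
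\]
For a fixed $M\in\cM(O,\cS')$, the minimax theorem gives
\[
\min_{M'}\max_{\ell\in\mathcal L}\ell(M-M')
=\max_{\ell\in\mathcal L}\min_{M'}\ell(M-M')\le\varepsilon_2,
\]
where $M'$ ranges over $\cM(O',\cS')$. Thus a single $M'$ makes the left side of \eqref{eq:exchange} at most $\varepsilon_2$ for all $p,x\in\cB$.

Now let $\norm x\le1$ and $R>0$. Write $x=x'+x''$, where $x'$ keeps the blocks of norm at most $R$. Then $x'\in R\cB$ and $\E_\nu\norm{x''_\nu}\le1/R$. The operator $K(M-M')K$ is symmetric and maps $\cB$ into $2h'\cB$. The left side of \eqref{eq:exchange} is therefore at most $R\varepsilon_2+2h'/R$. Choose $R$, then $\varepsilon_1$, and then $\delta$ to make this at most $\varepsilon$.
\end{proof}

\subsection{Hardness for Feedforward Networks}

The lemmas combine into a gap-preserving reduction. Its statement does not assume the UGC.

\begin{prop}\label{prop:reduction}
Let $\cN$ be a single-output NN of depth $L$. Suppose that it has a vector trajectory for $\cS$ with $\norm U_F\le1$ and $Ye_1>c$, and that $\Lbb(\cN,\cS')<s$. Then there is a $\delta>0$ and, for each fixed $n$, a polynomial-time map from games with $n$ labels to single-output NNs $\hat\cN$ of depth $L$ with rational weights, such that:
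\begin{enumerate}
\item[(a)] if the value is at least $1-\delta$, then $\Lbb(\hat\cN,\cS)>c$;
\item[(b)] if the value is at most $\delta$, then $\Lbb(\hat\cN,\cS')<s$.
\end{enumerate}
If $\cN$ is an MLP, then so is $\hat\cN$. If $\cN$ has one input and $U=e_1^\top$, then $\hat\cN$ can be taken to have one input.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:matrix}. Both \eqref{eq:witness} and $\Lbb(\cN,\cS')<s$ persist under small changes of the weights. We may thus assume that the weights are rational, without altering zero matrices. Let $\hat\cN$ be given by \eqref{eq:lift}. Fix $\theta$ so close to one that Lemma~\ref{lem:complete} gives (a) for all sufficiently small $\delta$.

For (b), fix one admissible $O'$ and an $\varepsilon>0$. Decrease $\delta$ so that Lemma~\ref{lem:exchange} applies to every pair $(O_j,O')$. Let $M_j\in\cM(O_j,\cS')$ be arbitrary, let $M_j'$ be their replacements, and let $\norm u\le1$.

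First consider $M'$. All its entries use the same basis. By (P1), $J_l(M')$ multiplies a function pointwise by the matrix $J_l(d(z))$, where $z\in\cV\times[r]^n$ and $d(z)\in(\cS')^m$. Let $z_{2L},z_{2L-1},\ldots,z_0$ be a stationary run of the chain in (P2). Then \eqref{eq:Jhat} gives
\[
\ip{\one}{\hat J(M')u}=\E\big[J_L(d(z_{2L-1}))\cdots J_1(d(z_1))\,u(z_0)\big].
\]
Different layers involve different neurons. Hence, for every run, the matrix product is a Jacobian of $\cN$ with slopes in $\cS'$. Since $\E\norm{u(z_0)}\le1$, we obtain
\begin{equation}\label{eq:common}
|\ip{\one}{\hat J(M')u}|\le\Lbb(\cN,\cS').
\end{equation}

Next, compare $M$ with $M'$. Define
\begin{align*}
p^l&:=\hat J_{l+1}(M')^\top\cdots\hat J_L(M')^\top\one,\\
x^{l-1}&:=\hat J_{l-1}(M)\cdots\hat J_1(M)u.
\end{align*}
The difference $\ip{\one}{(\hat J(M)-\hat J(M'))u}$ equals
\[
\sum_{l=1}^L\ \sum_{j\text{ in layer }l}\ip{p^l}{\big(N_j\otimes K(M_j-M_j')K\big)x^{l-1}}.
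\]
We have $\norm{x^{l-1}}\le\Gamma^{l-1}$. Moreover, the block of $p^l$ at \emph{each} node has norm at most $\Gamma^{L-l}$. Indeed, $\one\in\cB$, the operator $I\otimes K$ does not increase the largest block norm, and $J_l(M')$ acts node by node. Since $N_j$ has rank at most one, \eqref{eq:exchange} bounds the $j$th term by $\varepsilon\Gamma^{L-1}\norm{N_j}$. Together with \eqref{eq:common}, this gives
\[
\Lbb(\hat\cN,\cS')\le\Lbb(\cN,\cS')+\varepsilon\Gamma^{L-1}\sum_j\norm{N_j}.
\]
The right side is less than $s$ for small $\varepsilon$.

No choice above depends on $n$. For fixed $n$, the weights \eqref{eq:lift} are computable in polynomial time. Also $\hat A_l=0$ whenever $A_l=0$. The last claim follows from Lemma~\ref{lem:complete}, because restricting the input preserves (b).
\end{proof}

A method that uses the biases need not respect the lower bound in (a). The main theorem removes this possibility by making every activation pattern of $\hat\cN$ realizable.

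\begin{mytheo}\label{thm:main}
Assume the UGC. Let $\cN$ be any single-output NN of depth $L$, and let
\[
\Lbb(\cN)<s<c<\glip(\cN).
\]
Then it is NP-hard to distinguish the following cases for a single-output NN $\cN'$ of depth $L$ with rational weights and the same activation:
\begin{enumerate}
\item[(a)] $L^\star(\cN')>c$ for every choice of biases;
\item[(b)] $\Lbb(\cN')<s$.
\end{enumerate}
If $\cN$ is an MLP, then $\cN'$ can be restricted to MLPs.
\end{mytheo}
\begin{proof}
Lemma~\ref{lem:dual} gives a vector trajectory with $\norm U_F\le1$ and $\norm Y>c$. After an orthogonal change of columns, $Ye_1>c$. Fix $s_0$ with $\Lbb(\cN)<s_0<s$. Apply Proposition~\ref{prop:reduction} with $\cS=\cS'=[\alpha,1]$ and threshold $s_0$, and take $n$ from the UGC.

We enlarge $\hat\cN$ as follows. For each of its neurons, say in layer $l$, add two new inputs. Pass each through its own chain of $l-1$ new neurons with unit weights. Add $t$ times the difference of the two chain outputs to the pre-activation of the given neuron, where $t>0$. Call the result $\cN'$. It has depth $L$ and no new skip connections.

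Fix any biases. For large inputs, each chain acts as a translation. The difference of two chain outputs therefore takes every real value. Set $u=0$ and choose the new inputs layer by layer. This gives the pre-activations of the neurons of $\hat\cN$ any prescribed strict signs. The derivative with respect to $u$ is then the Jacobian of $\hat\cN$ for that pattern. Hence $L^\star(\cN')\ge\Lbb(\hat\cN)$.

For arbitrary slopes, the Jacobian of $\cN'$ consists of a Jacobian of $\hat\cN$ and additional entries proportional to $t$. Thus $\Lbb(\cN')\le\Lbb(\hat\cN)+tC$, where a valid $C$ is computable in polynomial time from the size and the weight norms of $\hat\cN$. Choose a rational $t$ with $tC<s-s_0$. The two cases of Proposition~\ref{prop:reduction} now give (a) and (b).
\end{proof}

\subsection{Hardness for Feedback Systems}

Consider the discrete-time system
\begin{equation}\label{eq:lure}
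x(k+1)=\big(A+BD(k)C\big)x(k),
\end{equation}
where $D(k)$ is an arbitrary sequence of diagonal matrices with diagonal entries in $\cS$. This is the absolute stability problem for multiple time-varying sector nonlinearities. It also describes the increments of the recurrent NN $x(k+1)=Ax(k)+B\Phi(Cx(k)+u(k))$ under a common input. The case $A=0$ is the standard recurrent NN.

The worst-case rate is the joint spectral radius
\[
\rho(\cS):=\lim_{k\to\infty}\ \max_{D(\cdot),\,\norm{x(0)}\le1}\norm{x(k)}^{1/k}.
\]
The circle criterion bounds it by $\rcirc(\cS)$. This is the infimum of all $c>0$ for which there are $P\succ0$ and $\lambda_j\ge0$ such that, for all $(x,w)$,
\begin{multline}\label{eq:circle}
(Ax+Bw)^\top P(Ax+Bw)-c^2x^\top Px\\
+\sum_j\lambda_jq\big((Cx)_j,w_j\big)\le0.
\end{multline}

\begin{mytheo}\label{thm:circle}
Assume the UGC and let $\cS\subseteq\cS'$. Suppose that some system \eqref{eq:lure} satisfies
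\[
\rho(\cS')<s\le c<\rcirc(\cS).
\]
Then it is NP-hard to distinguish rational systems \eqref{eq:lure}, of unrestricted dimensions, with $\rho(\cS)>c$ from those with $\rho(\cS')<s$. If the given system has $A=0$, then this holds among systems with $A=0$.
\end{mytheo}
\begin{proof}
Choose $c<c_0<\rcirc(\cS)$ and $\rho(\cS')<s_0<s$. At rate $c_0$, the form in \eqref{eq:circle} is not negative definite for any $P\succeq0$ and $\lambda\ge0$. Otherwise we could perturb $P$ to be positive definite. As in Lemma~\ref{lem:dual}, the minimax theorem gives matrices $X,W$ such that $(CX,W)$ satisfies \eqref{eq:ball} and
\[
(AX+BW)(AX+BW)^\top\succeq c_0^2\Sigma,\qquad\Sigma:=XX^\top.
\]
Here $\Sigma\ne0$ and $\tr\Sigma\le1$.

This growth can be iterated. Suppose a matrix $X_1$ has Gram matrix $X_1X_1^\top=t^2\Sigma+X'X'^\top$. After padding with zero columns and an orthogonal change of columns, $X_1=[\,tX\ \ X'\,]$. The choice $W_1=[\,tW\ \ aCX'\,]$ satisfies \eqref{eq:ball}. The next state $AX_1+BW_1$ then has Gram matrix at least $c_0^2t^2\Sigma$.

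We now build an NN $\cN$ of depth $L$ with one input and one output, together with a vector trajectory for $\cS$ with $U=e_1^\top$. The first layer has one neuron per state, with $v_i^1=u$ and $x^1=w^1$. Take $W_i=ae_1^\top+he_{i+1}^\top$. The resulting Gram matrix is at least $h^2I\succeq h^2\Sigma$. The next $L-2$ layers have weights $(A,B,C)$, and we extend the trajectory as above.

The last layer has one neuron with $v=g^\top x^{L-1}$, where $g^\top\Sigma g>0$, and $y=\pm w$. Take $W=aV\pm h\norm Ve_1^\top$. Choose both signs equal to that of $aVe_1$, taking plus if it is zero. Then
\[
Ye_1\ge h\norm V\ge h^2\sqrt{g^\top\Sigma g}\;c_0^{L-2}.
\]
On the other hand, $\Lbb(\cN,\cS')=O(s_0^L)$. Fix $L$ so large that $Ye_1>c^L$ and $\Lbb(\cN,\cS')<s^L$.

Proposition~\ref{prop:reduction} gives NNs $\hat\cN$ with one input and one output for which it is NP-hard to distinguish $\Lbb(\hat\cN,\cS)>c^L$ from $\Lbb(\hat\cN,\cS')<s^L$. Feed the output back to the input and insert a unit delay after each layer. The result has the form \eqref{eq:lure} with state $(\hat x^0,\ldots,\hat x^{L-1})$, and its matrix $A$ vanishes if the original one does.

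Each block of the initial state travels around this cycle separately. Every full pass starting at the scalar state $\hat x^0$ multiplies it by a freely chosen Jacobian of $\hat\cN$. At most two partial passes occur, and they contribute bounded factors. Hence $\rho=\Lbb(\hat\cN,\cdot)^{1/L}$ for each sector, which proves the claim.
\end{proof}

\section{Computational Consequences}\label{sec:comp}

\subsection{Optimality of LipSDP}

\begin{cor}\label{cor:main}
Assume the UGC and $\mathrm P\ne\mathrm{NP}$. Fix $L$ and consider either all single-output NNs or all single-output MLPs of depth $L$. If $1\le\kappa<\kappa_L$, then no polynomial-time method has guarantee $\kappa$ on this class.
\end{cor}
\begin{proof}
Choose $\cN$ in the class with $\glip(\cN)>\kappa\Lbb(\cN)$. Choose rational $s>\Lbb(\cN)$ and $c<\glip(\cN)$ with $\kappa s<c$. A method with guarantee $\kappa$ returns more than $c$ in case (a) of Theorem~\ref{thm:main}, and less than $c$ in case (b).
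\end{proof}

The corollary makes no assumption on how the bound is computed. It covers every polynomial-time implementation of the two-copy condition of~\cite{twocopy} that returns valid bounds, whichever multipliers it uses. The proof also covers randomized methods that meet Definition~\ref{def:guarantee} with probability at least $2/3$, if we assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Thus sampling a polynomial number of sign patterns cannot give a better guarantee either.

These are worst-case statements. Richer multipliers can still give large improvements on particular NNs, as the examples in~\cite{twocopy} show.

\subsection{Optimality of the Circle Criterion}

\begin{cor}\label{cor:circle}
Assume the UGC and $\mathrm P\ne\mathrm{NP}$. Consider either all systems \eqref{eq:lure} or those with $A=0$.
\begin{enumerate}
\item[(a)] Let $\kappa\ge1$. If a polynomial-time method always returns a number in $[\rho(\cS),\kappa\rho(\cS)]$, then every system in the class has $\rcirc(\cS)\le\kappa\rho(\cS)$.
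\item[(b)] Let $\cS\subseteq\cS'$. Suppose a polynomial-time test accepts whenever $\rho(\cS')<1$ and rejects whenever $\rho(\cS)>1$. Then every system in the class with $\rho(\cS')<1$ has $\rcirc(\cS)\le1$.
\end{enumerate}
\end{cor}
\begin{proof}
If the conclusion of (a) fails, apply Theorem~\ref{thm:circle} with $\cS'=\cS$ and rational thresholds $\kappa s<c$. If the conclusion of (b) fails, apply it with $s=c=1$.
\end{proof}

\subsection{Several Outputs}\label{sec:multi}

The single output was used to bound the signals $p^l$ at every node. We have not proved Corollary~\ref{cor:main} for several outputs with the Euclidean norm. A weaker statement does follow. Let $\kappa_L'$ be defined as in \eqref{eq:kappa}, but with any number of outputs.

\begin{prop}
For both classes, $\kappa_{L+1}\ge\kappa_L'/\sqrt3$.
\end{prop}
\begin{proof}
Append the layer $y\mapsto\E_\xi\,\phi(\xi^\top y)$, where $\xi$ is a uniform sign vector. Since $\E\xi=0$, the new bias-blind bound is at most $h\Lbb$. Extend a vector trajectory by taking all new $R_j$ equal to $e_1^\top$. The new output has norm $h\,\E\norm{\xi^\top Y}$. This is at least $h\norm Y_F/\sqrt3$, by H\"older's inequality and $\E\norm{\xi^\top Y}^4\le3\norm Y_F^4$. Apply Lemma~\ref{lem:dual}.
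\end{proof}

Under the assumptions of Corollary~\ref{cor:main}, LipSDP is therefore optimal for several outputs up to one layer and a factor $\sqrt3$.

\section{Example}\label{sec:example}

Let $\phi$ be the ReLU, so that $|v|=\phi(v)+\phi(-v)$. Consider
\[
x_1=|u|,\quad x_2=|u|,\quad y=|x_1+x_2|+|x_1-x_2|.
\]
This is an MLP with two layers of four neurons. Each pair of neurons has an effective slope $d_i\in[-1,1]$. The Jacobian is the CHSH form $d_3(d_1+d_2)+d_4(d_1-d_2)$, so $\Lbb=2$.

In a vector trajectory, a pair with inputs $\pm V$ can produce the sum $\norm VR$ for any unit vector $R$. Take orthogonal directions in the first layer and equal directions in the second. Lemma~\ref{lem:dual} gives $\glip\ge2\sqrt2$. For $k$ copies in series, $\Lbb=2^k$ and $\glip\ge(2\sqrt2)^k$.

This calculation alone excludes, under the assumptions of Corollary~\ref{cor:main}, every polynomial-time guarantee below $2^{k/2}$ at depth $2k$. Any single-output example with a larger gap strengthens the conclusion without a new reduction.

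\section{Conclusion}

We showed that gaps of diagonal multipliers can be converted into hardness results with arbitrarily small loss. Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, no polynomial-time method has a better worst-case guarantee than LipSDP for single-output NNs of a fixed depth. The same holds for the discrete-time circle criterion with time-varying sector gains. We have not determined the constants $\kappa_L$. Exact optimality for several outputs and a continuous-time version of Theorem~\ref{thm:circle} are also left open.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:invariance}}

We use the replacement method of~\cite{moo} and the following hypercontractive inequality~\cite[Ch.~10]{odonnell}. Consider a product of finite probability spaces in which every atom of every factor has probability at least $\lambda$. If a real function $f$ is a sum of terms that each depend on at most $D$ coordinates, then
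\begin{equation}\label{eq:hyper}
\norm f_{L^6}\le\big(3/\sqrt\lambda\big)^D\norm f_{L^2}.
\end{equation}
The same bound holds for vector-valued $f$ in any dimension, because $\norm{\sum_tf_t^2}_{L^3}\le\sum_t\norm{f_t}_{L^6}^2$.

Delete from $TF$ and $TG$ all entries of degree above $D$. This changes each tuple by at most $\theta^D$ in norm. It changes each value of $\Psi$ by at most $2\theta^D$ and increases no influence. Let $Z\in\cH^{2N}$ be the truncated pair. Then
\[
\norm Z^2\le2,\quad\Inf_k(Z)\le\tau,\quad\sum_k\Inf_k(Z)\le2D.
\]
For $z=(f,g)\in\R^{2N}$, replace $|f^\top g|$ by
\[
\psi(z):=\sqrt{(f^\top g)^2+\eta^2}.
\]
This changes each expectation by at most $\eta$. Fix $D$ and $\eta>0$ with $4\theta^D+2\eta\le\varepsilon/2$.

The first two derivatives of $f^\top g$ in a direction $\zeta$ are bounded by $\norm z\norm\zeta$ and $\norm\zeta^2$, and the third vanishes. By the chain rule, the third derivative of $\psi$ in the direction $\zeta$ is bounded by $C_\eta(1+\norm z)^3\norm\zeta^3$. The constant $C_\eta$ does not depend on $N$.

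Evaluate $Z$ by \eqref{eq:model}, and switch the $n$ slots from $O$ to $O'$ one at a time. When slot $k$ is switched, write
\[
Z=Z_1+\tilde Z,\qquad\tilde Z=\sum_{i=2}^r\chi_i(\omega_k)Z_i,
\]
where $Z_1,\ldots,Z_r$ depend only on the other slots. For both bases, $\chi_2,\ldots,\chi_r$ are orthonormal and have mean zero. Hence the second-order Taylor polynomial of $\psi$ at $Z_1$, evaluated at $Z$, has the same expectation before and after the switch.

In both cases $\E\norm{\tilde Z}^2=\Inf_k(Z)$. By the Cauchy--Schwarz inequality and \eqref{eq:hyper}, the expected remainder is at most
\[
C_\eta\,\E\big[(1+\norm{Z_1}+\norm{\tilde Z})^3\norm{\tilde Z}^3\big]\le C\,\Inf_k(Z)^{3/2}.
\]
Here $C$ depends only on $\eta$, $D$, $O$, and $O'$. The $n$ switches therefore change $\E\psi(Z)$ by at most $4CD\sqrt\tau$. This is at most $\varepsilon/2$ for small $\tau$. \qed

\subsection*{B. Finiteness of $\kappa_L$}

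The following crude estimate is not used in the hardness proofs. It iterates Grothendieck's inequality~\cite{pisier} in the following form. For finitely many vectors $R_j$ and $\zeta$ in a Euclidean unit ball, there are mean-zero random signs $t_j$ and $s'(\zeta)$ with $\E[t_js'(\zeta)]=\ip{R_j}{\zeta}/K_G$. Here $K_G<1.79$ is the Grothendieck constant.

Take a single-output vector trajectory with $\norm U_F\le1$. Let $\zeta_j$ and $\zeta_0$ be unit vectors with $V_j\zeta_j=\norm{V_j}$ and $Y\zeta_0=\norm Y$. Set $u=Ug$ for a standard Gaussian vector $g$. We construct random slopes and, for each $l$, random signs $s(\zeta)$ such that $x^l=J_l(d)\cdots J_1(d)u$ satisfies
\[
\E[x^ls(\zeta)]=X^l\zeta/c_l,\qquad c_l:=\sqrt{\pi/2}\,(1+K_G)^l,
\]
for all $\zeta\in\{\zeta_0,\ldots,\zeta_m\}$. For $l=0$, take $s(\zeta)=\operatorname{sign}(g^\top\zeta)$.

At layer $l$, with probability $1/(1+K_G)$, use the slope $a$ for all neurons and keep $s$. This contributes $(A_l+aB_lC_l)X^{l-1}\zeta/c_l$. Otherwise draw $(t,s')$ independently of the past, use the slopes $a+h\,s(\zeta_j)t_j$, and replace $s$ by $s'$. This contributes $B_l\big(h\norm{V_j}R_j\zeta\big)_j/c_l$. By \eqref{eq:ball}, the two contributions sum to $X^l\zeta/c_l$.

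Finally, $\norm Y/c_L=\E[x^Ls(\zeta_0)]\le\Lbb\,\E\norm u\le\Lbb$. Lemma~\ref{lem:dual} gives $\kappa_L\le c_L$.

\end{document}
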